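# Enforcing the Pathbin Inequalities for Vehicle Routing in Polynomial Time up to a Polylogarithmic Loss

Claude

*Autonomous unpublished manuscript*

**Abstract**

The pathbin inequalities bring the bin packing structure of the symmetric capacitated vehicle routing problem into Branch and Cut. We give a polynomial time routine which either cuts off a given point by a valid inequality, possibly from a larger class, or certifies that the point satisfies every pathbin inequality with its bin packing number $r'$ lowered by $O(\log^2(r'+2))$. For combs with large teeth and for setbased multistars we do the same without any loss. In pseudopolynomial time the loss for general pathbin inequalities can be limited to $\varepsilon r'$ for every fixed $\varepsilon>0$.

## 1 Introduction

A solution of the symmetric capacitated vehicle routing problem (CVRP) has to order the customers and to pack them into vehicles. These tasks interact, because a set of customers that is visited consecutively behaves like one large item of the packing problem. Augerat's pathbin inequalities (see [NR02]) express this interaction. One chooses a handle and a family of disjoint sets, called teeth and spots, shrinks each of these sets to an item, and computes a bin packing number $r'$. The class contains the capacity constraints, the framed capacity inequalities and capacitated combs.

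Blasum and Hochstättler [BH02] studied how such inequalities can be used in Branch and Cut. They separated the multistar inequalities by a minimum cut computation and introduced setbased multistars. They also showed that certain pathbin inequalities, the combs with large teeth going back to Araque [Ara90], define facets of the graphical relaxation under suitable conditions. For these combs they reported that they had not found even a useful separation heuristic.

To our knowledge no polynomial routine with a guarantee has since been given for these classes. The code of Lysgaard, Letchford and Eglese [LLE04] treats framed capacity inequalities and combs heuristically. Exact separation is NP-hard for rounded capacity constraints [Dia17] and for the combs of the traveling salesman problem [FD26]. For the latter problem there are polynomial algorithms for a fixed number of teeth [Car97] and for a superclass of the simple combs [FLL06]. Closest to our work are the results of Letchford and Salazar-González [LS06, LS15, LS19], who obtain multistar inequalities and their knapsack versions [LEL02] from flow and route formulations. There the items are single customers. Once sets are items, even the set partitioning relaxation with elementary routes can miss about half of $r'$ (Example 7.2).

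We say that a routine *enforces* a class of inequalities if it cuts off every point that violates one of them. The cut must be valid, but it need not belong to the class. This suffices to reach the lower bound of the class. We prove the following results, with no restriction on the number or size of the teeth and spots.

1. All pathbin inequalities can be enforced with $r^*-\varepsilon$ in place of $r'$, in time polynomial in the binary input length and in $1/\varepsilon$. Here $r^*$ is the Gilmore–Gomory bound of the packing problem, and $r'-r^*=O(\log^2(r'+2))$. This is our main result (Theorem 5.1).
2. All combs with large teeth and all setbased multistars can be enforced in polynomial time without loss (Theorems 4.1 and 3.1).
3. For fixed $K$, all pathbin inequalities with $r'\le K$ can be enforced without loss in pseudopolynomial time. For fixed $\varepsilon>0$, the whole class can therefore be enforced with $(1-\varepsilon)r'$ in place of $r'$ in pseudopolynomial time (Theorem 6.1 and Corollary 6.2).

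The difficulty is that the handle, the family of sets and the dual solution of the packing problem must be chosen together. We avoid this choice. For each of polynomially many candidate sets, one linear program describes the effect of shrinking that set alone. These descriptions can then be combined for every disjoint family.

Section 2 fixes the notation. Sections 3 and 4 treat the two classes from [BH02], and Sections 5 and 6 treat general pathbin inequalities. Section 7 discusses the resulting bounds and their limits. The results are theoretical, and we report no computations.

## 2 Basic Definitions

We use the notation of [BH02]. The complete graph $G=(V,E)$ has a depot $v_0$ and a set $V_0$ of $n\ge2$ customers. The capacity $C$ is a positive integer, and the demands $d_v\le C$ and the distances $c_e$ are nonnegative integers. A *$k$-tour* consists of $k$ nonempty tours through the depot, each of demand at most $C$, which together visit every customer once. We identify it with its vector $x$ of edge multiplicities.

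As usual, $\gamma(S)$, $\delta(S)$ and $(S:T)$ denote the edges inside $S$, leaving $S$, and between $S$ and $T$. Every $k$-tour lies in the polytope $P_0$ given by

$$x\ge0,\quad x(\delta(v))=2\ \ (v\in V_0),\quad x(\delta(v_0))=2k,\quad x(\delta(S))\ge2\ \ (\emptyset\ne S\subseteq V_0).$$

For nonempty $T\subseteq V_0$ put

$$y(T):=2-\tfrac12x(\delta(T)).$$

On $P_0$ we have $y(T)\le1$, with equality for single customers. We call $T$ *intact* in a $k$-tour if its customers are visited consecutively by one tour. In that case $y(T)=1$, and otherwise $y(T)\le0$.

A *frame* consists of a nonempty handle $H\subseteq V_0$, teeth $T_1,\dots,T_s\subseteq V_0$ and spots $T_{s+1},\dots,T_{s+t}\subseteq H$. The sets $T_i$ are nonempty, pairwise disjoint and of demand at most $C$. Each tooth meets both $H$ and $V_0\setminus H$. The *items* of the frame are the teeth, the spots, and the singletons $\{v\}$ for the remaining customers of $H$.

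Let $r'$ be the least number of bins of capacity $C$ that hold all items, with at most two teeth in a bin. The *pathbin inequality*, number (35) in [BH02], can be written as

$$\Lambda(x):=\tfrac12x(\delta(H))+\sum_{i=1}^{s+t}\bigl(1-y(T_i)\bigr)\ \ge\ r'.\tag{1}$$

For $s=0$ it is called a *framed capacity inequality*.

**Definition 2.1.** *A routine* enforces *a class $\mathcal I$ of inequalities if, given an instance and a rational point $x$, it either returns an inequality that is valid for all $k$-tours and violated by $x$, or accepts $x$. It may accept only points of $P_0$ that satisfy all inequalities of $\mathcal I$.*

*Polynomial* time refers to the binary length of the instance and of $x$. *Pseudopolynomial* time may in addition be polynomial in $C$. The next lemma is the usual round-or-cut use of the ellipsoid method.

**Lemma 2.2.** *Suppose that $\mathcal I$ can be enforced in polynomial (pseudopolynomial) time. Then in polynomial (pseudopolynomial) time one can either prove that no $k$-tour exists, or find an integer $\beta$ and a point $x\in P_0$ satisfying $\mathcal I$ such that $c^Tx\le\beta$ and every $k$-tour has length at least $\beta$.*

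*Proof.* The routine accepts every $k$-tour, so $\mathcal I$ is valid. For an integer $\beta$, let $P$ be the convex hull of the $k$-tours of length at most $\beta$. Given a separation oracle for $P$, the algorithm of [GLS88, Theorem 6.4.1] finds a point of $P$ or proves $P=\emptyset$ in oracle-polynomial time. Run it with our routine as the oracle, and stop if a point is accepted. Until then all answers are correct for $P$. Thus we either prove $P=\emptyset$ or obtain a point $x\in P_0$ that satisfies $\mathcal I$. Testing $c^Tx\le\beta$ before each call ensures that this point has length at most $\beta$. Binary search between $-1$ and $2c(E)$ completes the proof. □

All our routines first separate over $P_0$ by a minimum cut computation, so we assume $x\in P_0$ from now on. We use three standard tools.

First, consider a linear system in auxiliary variables whose right-hand side is an affine function of $x$. Call it *valid* if it is solvable for every $k$-tour. If a valid system is unsolvable for our point, Farkas' lemma yields a violated valid inequality, in time polynomial in the size of the system.

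Second, the condition that all cuts between two given nodes have a prescribed minimum capacity can be written with one flow. We count such conditions as having polynomial size.

Third, for $\alpha\ge1$ there are $n^{O(\alpha)}$ cuts of at most $\alpha$ times the positive minimum weight [KS96], and cuts can be listed by increasing weight with polynomial delay [VY92]. Since the minimum cut of $x$ has weight 2, the list

$$\mathcal L:=\{T\subseteq V_0:\ |T|\ge2,\ d(T)\le C,\ x(\delta(T))<4\}$$

has polynomial size and can be computed in polynomial time. Lists of light teeth are used in a similar way in [FLL06]. Every item outside $\mathcal L$ is a singleton or has $y(T)\le0$. Once computed, $\mathcal L$ is treated as a fixed family, and our systems are valid whichever point it came from.

## 3 Setbased Multistar Inequalities

For pairwise disjoint nonempty sets $S_0,\dots,S_t\subseteq V_0$, the setbased multistar inequality of [BH02, Lemma 3.1] is

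$$C\,x(\delta(S_0))\ge2d(S_0)+2\sum_{i=1}^td(S_i)\bigl(x(S_0:S_i)+2-x(\delta(S_i))\bigr).\tag{2}$$

This class needs no enumeration. It follows from an undirected version of the multicommodity formulations studied in [LS15].

For each customer $u$, take a nonnegative flow $g^u$ of value 2 from $u$ to $v_0$ in the bidirected graph $G$. Put $z^u_{ij}:=g^u_{ij}+g^u_{ji}$ and require

$$z^u\le x\quad(u\in V_0),\qquad\sum_{u\in V_0}d_uz^u\le Cx.\tag{3}$$

The system is valid, since in a $k$-tour we can send one unit from $u$ in each direction along its tour.

**Theorem 3.1.** *System (3) implies all inequalities (2). Hence they can be enforced in polynomial time.*

*Proof.* For $u\in S_0$ we have $z^u(\delta(S_0))\ge2$. Let $u\in S_i$ with $i\ge1$. At least two units of $g^u$ leave $S_i$, and at most $x(\delta(S_i))-x(S_0:S_i)$ of this flow goes to nodes outside $S_0$. All flow that enters $S_0$ leaves it again. Therefore

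$$z^u(\delta(S_0))\ge2\bigl(x(S_0:S_i)+2-x(\delta(S_i))\bigr).$$

Multiplying by $d_u$, summing, and applying (3) gives (2). □

## 4 Combs with Large Teeth

### 4.1 Formulation

Consider a frame without spots. As in [BH02], let $F_a$ be the graph on the teeth in which $T_i$ and $T_j$ are adjacent if $d(T_i)+d(T_j)\le C$. If $\nu$ is its matching number, inequality (36) of [BH02] reads

$$x(\delta(H))+\sum_{i=1}^sx(\delta(T_i))\ge4s-2\nu,\tag{4}$$

or equivalently $\Lambda(x)\ge s-\nu$. We speak of a *comb with large teeth* if $F_a$ has no edges. This includes all facets of [BH02, Theorem 4.4]. Let $\nu^*$ denote the fractional matching number of $F_a$.

**Theorem 4.1.** *The inequalities $\Lambda(x)\ge s-\nu^*$, for all frames without spots, can be enforced in polynomial time. In particular, this holds for all combs with large teeth.*

### 4.2 Separation

The *median* of an oriented tour is the first customer at which the accumulated demand exceeds $C/2$, or the last customer if this never happens. An intact set of demand greater than $C/2$ contains the median of its tour. This lets us index the tours in a way that does not depend on the choice of the teeth.

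Say that two sets *conflict* if they are disjoint and their total demand exceeds $C$. We introduce vectors $z^v,z^{v,T}\in\mathbb R^E_+$ for $v\in V_0$ and $T\in\mathcal L$, write $z^T:=\sum_vz^{v,T}$, and require

$$\sum_vz^v=x,\qquad z^{v,T}=0\ \text{ if }d(T)>C/2\text{ and }v\notin T,\tag{5}$$

$$\sum_{T\in\mathcal K}z^{v,T}\le z^v\quad\text{for all families }\mathcal K\subseteq\mathcal L\text{ of at most three pairwise conflicting sets},\tag{6}$$

$$z^T(\delta(S))\ge2y(T)\quad(S\subseteq V_0,\ S\cap T\ne\emptyset),\tag{7}$$

$$z^T(A:T\setminus A)\ge y(T)\quad(\emptyset\ne A\subsetneq T).\tag{8}$$

*Proof of Theorem 4.1.* The system has polynomial size. To see that it is valid, take a $k$-tour. Let $z^v$ be the vector of the tour with median $v$, or zero if there is none. Let $z^{v,T}=z^v$ if $T$ is intact in that tour, and zero otherwise. Then (5) holds by the property of the median, and (6) holds because conflicting sets cannot share a tour. Conditions (7) and (8) hold for intact sets and are trivial for the others.

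Now suppose that the system is solvable for $x$, and fix a frame. For teeth outside $\mathcal L$ put $z^{v,T}=0$, so that (7) and (8) still hold. The graph $F_a$ has a fractional vertex cover of value $\nu^*$ with entries in $\{0,\frac12,1\}$ [Sch03]. Let $I$ and $J$ be the sets of teeth with entries $0$ and $\frac12$. Then $s-\nu^*=|I|+\frac12|J|$, and each tooth of $I$ conflicts with all other teeth of $I\cup J$.

Fix a customer $v$ and an edge $e$. At most one tooth of $I$ contains $v$, at most one tooth of $I$ has demand at most $C/2$, and at most one tooth of $J$ contains both ends of $e$. By (5) and (6),

$$\sum_{T\in I}z^{v,T}_e+\sum_{T\in J:\,e\in\gamma(T)}z^{v,T}_e\le z^v_e.$$

Summing over $v$ and over $e\in\delta(H)$ gives

$$x(\delta(H))\ge\sum_{T\in I}z^T(\delta(H))+\sum_{T\in J}z^T(T\cap H:T\setminus H)\ge2\sum_{T\in I}y(T)+\sum_{T\in J}y(T).$$

Since $y(T)\le1$ for all teeth, it follows that $\Lambda(x)\ge|I|+\frac12|J|$. □

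**Remark 4.2.** *For every frame, Theorem 4.1 lowers the right-hand side of (4) by at most one.* Indeed, take a maximum fractional matching supported on disjoint edges and odd cycles. Each cycle contains a tooth of demand at most $C/2$. Any two cycles are therefore joined by an edge and can be replaced by a perfect matching of their nodes. Hence $\nu^*\le\nu+\frac12$.

## 5 Pathbin Inequalities

### 5.1 Formulation

We relax the packing problem of a frame in the manner of Gilmore and Gomory [GG61]. Items of demand zero are ignored unless they are teeth. A *pattern* is a multiset of items with total demand at most $C$ and at most two teeth, both counted with multiplicity. Let $r^*$ be the minimum total weight of a nonnegative combination of patterns that covers every item at least once. By duality there are numbers $\mu_T\in[0,1]$, zero on the ignored items, such that

$$\sum_{T\text{ item}}\mu_T=r^*\qquad\text{and}\qquad\mu(P)\le1\ \text{ for every pattern }P.\tag{9}$$

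**Theorem 5.1.** *For rational $\varepsilon>0$, the inequalities $\Lambda(x)\ge r^*-\varepsilon$, for all frames, can be enforced in time polynomial in the input length and in $1/\varepsilon$. The inequalities $\Lambda(x)\ge r^*$ can be enforced in pseudopolynomial time. Moreover, $r'-r^*=O(\log^2(r'+2))$, with an absolute implied constant.*

We first construct a valid system of pseudopolynomial size. We then show that even an approximate solution implies all the inequalities, and that such a solution or a cut can be found in polynomial time. Finally we compare $r^*$ with $r'$.

### 5.2 The network

Our starting point is the load-indexed network underlying route relaxations (see [FLL+06, PPU08]). Each $v\in V$ has an arrival node $v^-$ and a departure node $v^+$. The *basic arcs* are

- the *travel arcs* $(u^+,v^-)$ for distinct $u,v\in V$, of demand 0;
- the *service arcs* $(v^-,v^+)$ for $v\in V_0$, of demand $d_v$.

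For every $T\in\mathcal L$ we add a separate set of *$T$-arcs*. These are a copy of each basic arc with both ends in $T$, and a *block arc* $(u^-,v^+)$ of demand $d(T)$ for all distinct $u,v\in T$. Let $B(T)$ be the set of these block arcs, and let $\mathcal A$ be the set of all arcs.

For a family $\mathcal T\subseteq\mathcal L$ of disjoint sets, the network $D_{\mathcal T}$ is obtained from the basic arcs by replacing those inside each $T\in\mathcal T$ with the $T$-arcs. We write $D_T$ for $D_{\{T\}}$.

A *move* is a triple $(a,q,q')$ consisting of an arc $a$ and integers with $0\le q$ and $q+d(a)\le q'\le C$. It leaves the tail of $a$ with load $q$ and enters the head with load $q'$. Our variables are nonnegative weights $f(a,q,q')$ on the moves, and a vector $h^b\in\mathbb R_+^{\gamma(T)}$ for every $b\in B(T)$.

The *mass* of an arc is $m(a):=\sum_{q,q'}f(a,q,q')$. For an edge $e$, let $m(e)$ be the total mass of its two basic travel arcs, and $m_T(e)$ that of their copies for $T$. For $b=(u^-,v^+)\in B(T)$ and $\emptyset\ne A\subsetneq T$, put $\kappa(b,A)=1$ if exactly one of $u,v$ lies in $A$, and $\kappa(b,A)=2$ otherwise. A Hamiltonian path of $T$ from $u$ to $v$ has at least $\kappa(b,A)$ edges in $(A:T\setminus A)$. We require

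$$m(a)\le1\ \ (a\in\mathcal A),\quad m(a)=1\ \text{ on basic service arcs},\quad m(e)=x_e\ \ (e\in E),\tag{10}$$

and, for every $T\in\mathcal L$,

$$m_T(e)+\sum_{b\in B(T)}h^b_e=x_e\quad(e\in\gamma(T)),\tag{11}$$

$$h^b(A:T\setminus A)\ge\kappa(b,A)\,m(b)\quad(b\in B(T),\ \emptyset\ne A\subsetneq T),\tag{12}$$

$$\sum_{b\in B(T)}m(b)\ge y(T).\tag{13}$$

Condition (12) says that $h^b$, with $m(b)$ added on the edge $uv$, has no cut in $T$ of capacity less than $2m(b)$. So (10)–(13) is a system of polynomial size in the variables $m$ and $h$.

It remains to express flow conservation. A *site* is a pair $(T,i)$, where either $T\in\mathcal L$ and $i$ is a node of a customer in $T$, or $T=\emptyset$ and $i$ is a node of any customer. Its *excess* $\Delta_{T,i}(q)$ is the weight of the moves of $D_T$ that leave $i$ with load $q$, minus the weight of those that enter $i$ with load $q$. We call $f$ *$\eta$-balanced* if

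$$\Bigl|\sum_{q=q_0}^C\Delta_{T,i}(q)\Bigr|\le\eta\quad\text{for all sites }(T,i)\text{ and all }0\le q_0\le C.\tag{14}$$

For $\eta=0$ this means that all excesses vanish.

**Lemma 5.2.** *For every $k$-tour, (10)–(13) has a 0-balanced solution.*

*Proof.* Orient each tour and follow it along the basic arcs, starting with load 0. Give weight one to the moves used, always taking $q'=q+d(a)$. If $T$ is not intact, give the copies for $T$ the same moves as their originals, and use no block arc of $T$. If $T$ is intact, use among the $T$-arcs only the block arc $b$ from its first to its last customer, with the actual loads. Let $h^b$ be the incidence vector of the path through $T$. All other variables are zero. □

### 5.3 From the network to the inequalities

The system describes only one set $T$ at a time. The next lemma shows that it nevertheless controls all disjoint families.

**Lemma 5.3.** *If (10)–(13) has an $\eta$-balanced solution for $x\in P_0$, then $\Lambda(x)\ge r^*-3n\eta$ for every frame.*

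*Proof.* Fix a frame and $\mu$ as in (9). Let $\mathcal T$ consist of the teeth and spots that lie in $\mathcal L$, and put $D:=D_{\mathcal T}$.

Consider a node $i$ of a customer $v$. If $v\in T\in\mathcal T$, the arcs of $D$ at $i$ are exactly those of $D_T$, because the members of $\mathcal T$ are disjoint. If $v$ lies in no member, they are those of $D_\emptyset$. So the excess $\Delta_i$ of $f$ in $D$ is the excess of a site, and it satisfies (14).

*Lengths.* For an arc $a$ of $D$ define two numbers.

- Let $\kappa(a)=1$ if $a$ is a travel arc, or a copy of one, whose edge is in $\delta(H)$. Let $\kappa(a)=\kappa(a,T\cap H)$ if $a$ is a block arc of a tooth $T$. Otherwise let $\kappa(a)=0$.
- A block arc of $T$ *collects* the item $T$, and the service arc of a singleton item collects that item. Let $\mu(a)$ be the $\mu$-value of the item collected by $a$, or zero if there is none.

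Give $a$ the length $\ell(a):=\frac12\kappa(a)-\mu(a)$. By (10)–(12) we have $\sum_{a\in D}\kappa(a)m(a)\le x(\delta(H))$. Each item $T$ is collected with mass at least $y(T)$. This follows from (13) if $T\in\mathcal L$, from (10) if $T$ is a singleton, and from $y(T)\le0$ otherwise. Hence

$$\sum_{a\in D}\ell(a)m(a)\le\tfrac12x(\delta(H))-\sum_{T\text{ item}}\mu_Ty(T).\tag{15}$$

*Walks.* We claim that a walk in $D$ from $v_0^+$ to $v_0^-$ of total demand at most $C$ has nonnegative length. An arc passes between $H$ and its complement exactly when $\kappa(a)$ is odd. So the sum of $\kappa$ along the walk is an even number $2p$.

If the walk collects nothing, the claim is clear. Otherwise it enters $H$ or uses a block arc of a tooth, and so $p\ge1$. The collected items, counted with multiplicity, have total demand at most $C$ and include at most $2p$ teeth. They can therefore be divided among $p$ patterns. By (9) their value is at most $p$, which proves the claim.

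*Potentials.* For a customer node $i$ and $0\le q\le C$, consider the walks in $D$ from $i$ to $v_0^-$ of demand at most $C-q$. Let $\varphi(i,q)$ be the infimum of their lengths, or $\frac12$ if this is smaller. Put $\varphi=0$ at both depot nodes.

The function $\varphi(i,\cdot)$ is nondecreasing, and its values lie in $[-\frac12,\frac12]$. For the lower bound at $v^-$, prefix a walk with the travel arc from the depot and apply the claim. At $v^+$, note that every walk begins with a travel arc, which has nonnegative length.

Every move $(a,q,q')$ on an arc $a=(i,j)$ of $D$ satisfies

$$\ell(a)\ge\varphi(i,q)-\varphi(j,q').\tag{16}$$

If $\varphi(j,q')$ is the infimum in its definition, or if $j=v_0^-$, this follows by prefixing walks with $a$, using the claim when $i=v_0^+$. This case covers all departure nodes $j$, since their direct arc to the depot has demand 0 and length at most $\frac12$. In the remaining case $j$ is an arrival node with $\varphi(j,q')=\frac12$. Then $a$ is a travel arc or a copy of one, and $\ell(a)\ge0\ge\varphi(i,q)-\frac12$.

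*Summation.* Multiplying (16) by $f$ and summing gives

$$\sum_{a\in D}\ell(a)m(a)\ge\sum_i\sum_{q=0}^C\varphi(i,q)\Delta_i(q),$$

where $i$ runs over the $2n$ customer nodes. The inner sum equals

$$\varphi(i,0)\sum_{q=0}^C\Delta_i(q)+\sum_{q_0=1}^C\bigl(\varphi(i,q_0)-\varphi(i,q_0-1)\bigr)\sum_{q=q_0}^C\Delta_i(q),$$

which is at least $-\frac32\eta$ by (14). Together with (15) we obtain

$$\tfrac12x(\delta(H))\ge\sum_{T\text{ item}}\mu_Ty(T)-3n\eta.$$

Finally, $\mu_Ty(T)+1-y(T)\ge\mu_T$, because $(1-\mu_T)(1-y(T))\ge0$. Adding the terms $1-y(T)$, which vanish for singletons, gives $\Lambda(x)\ge r^*-3n\eta$. □

### 5.4 Separation

For $\eta=0$, (10)–(14) is a valid system of pseudopolynomial size. By Lemma 5.3 this proves the second statement of Theorem 5.1.

For the first statement we cannot afford a variable for every load. Nor can we simply round the demands, since a small change in them can change $r^*$ by a constant factor. Instead we apply the perceptron argument [Nov62] to the excesses of dyadic load intervals.

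**Lemma 5.4.** *In time polynomial in the input length and in $1/\eta$, one can find either a violated valid inequality or an $\eta$-balanced solution of (10)–(13).*

*Proof.* Let $L$ be the least integer with $2^{L-1}>C$. Consider the dyadic intervals obtained from $\{0,\dots,2^{L-1}-1\}$ by repeated halving. Every load lies in $L$ of them, and every final segment of this range is a disjoint union of at most $L$ of them.

Let $Z(f)$ be the vector with one coordinate $\sum_{q\in Q}\Delta_{T,i}(q)$ for each site $(T,i)$ and each dyadic interval $Q$. It is linear in $f$. A move contributes to at most $2L(|\mathcal L|+1)$ coordinates, and all masses are at most one. Hence

$$\|Z(f)\|_2\le\|Z(f)\|_1\le R:=2L(|\mathcal L|+1)|\mathcal A|.$$

We construct solutions $f_1,f_2,\dots$ of (10)–(13), each using at most one move per arc. Given $f_1,\dots,f_j$, let $w:=Z(f_1)+\dots+Z(f_j)$. This vector has at most $jR$ nonzero coordinates, and we store only those.

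The linear function $\langle w,Z(f)\rangle$ assigns a price to every move. The endpoints of the intervals in the support of $w$ divide $\{0,\dots,C\}$ into at most $2jR+1$ segments. The price of $(a,q,q')$ depends only on $a$ and on the segments containing $q$ and $q'$. Lowering $q$ or raising $q'$ within $\{0,\dots,C\}$ preserves a move. So the least price $\omega(a)$ of a move on $a$ is found by trying left ends of segments for $q$ and right ends for $q'$.

Now consider (10)–(13) as a system in $m$ and $h$, together with

$$\sum_{a\in\mathcal A}\omega(a)m(a)\le0.\tag{17}$$

This system is valid, since the solution of Lemma 5.2 satisfies $\sum_a\omega(a)m(a)\le\langle w,Z(f)\rangle=0$. If it is unsolvable for $x$, we return a violated valid inequality.

Otherwise, choose a vertex of the polyhedron (10)–(13) that minimizes the left-hand side of (17). Its encoding length is polynomially bounded independently of $w$. Let $f_{j+1}$ put the mass $m(a)$ on a cheapest move of each arc $a$. Then $\langle w,Z(f_{j+1})\rangle\le0$, and therefore

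$$\|w+Z(f_{j+1})\|_2^2\le\|w\|_2^2+R^2.$$

After $N:=\lceil(LR/\eta)^2\rceil$ steps, the average $f$ of the solutions satisfies (10)–(13) and $\|Z(f)\|_2\le R/\sqrt N\le\eta/L$. Each sum in (14) is a sum of at most $L$ coordinates of $Z(f)$. So $f$ is $\eta$-balanced. □

Lemmas 5.3 and 5.4 with $\eta=\varepsilon/(3n)$ prove the first statement of Theorem 5.1.

### 5.5 The loss against the bin packing number

Since $r^*\le r'$, the following lemma completes the proof of Theorem 5.1. Without teeth it is the theorem of Karmarkar and Karp [KK82]. We check that their argument, in the form of [WS11, Section 4.6], tolerates the limit of two teeth per bin.

**Lemma 5.5.** *Every frame satisfies $r'\le r^*+O(\log^2(r^*+2))$.*

*Proof.* Let $\rho:=\max\{r^*,2\}$. Set aside the items that are not teeth and have demand less than $C/\rho$. Give each tooth the weight $\frac12$, and each other remaining item $T$ the weight $d(T)/C$. All weights lie in $[1/\rho,1]$. A pattern has weight at most 2, so the total weight $W$ is at most $2\rho$. Any collection of weight $W'$ fits into $2W'+1$ bins, by packing the teeth singly and the other items by first fit.

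One round proceeds as follows. Separately for the teeth and for the other items, sort by nonincreasing demand and form consecutive groups $G_1,\dots,G_g$, closing a group as soon as its weight reaches 4. All groups have weight less than 5, and $|G_{j-1}|\le|G_j|\le5\rho$ for $1<j<g$. Discard $G_1$, $G_g$, and the last $|G_j|-|G_{j-1}|$ items of each other group $G_j$. The discarded weight is at most

$$10+5\sum_{1<j<g}\frac{|G_j|-|G_{j-1}|}{|G_j|}=O(\log\rho),$$

so these items fit into $O(\log\rho)$ bins.

Round the remaining demands in $G_j$ up to the largest demand in that group. These items can take the places of the items of $G_{j-1}$, so the value of the pattern program does not increase. At most $W/4$ types of items remain. Because patterns may repeat items, the covering constraints of each type can be added up without changing the optimum. Hence there is an optimal solution $\lambda$ with at most $W/4$ patterns.

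Fill $\lfloor\lambda_P\rfloor$ bins according to each pattern $P$. The items left over are covered by the fractional parts of $\lambda$. Their weight is therefore at most $W/2$, and the value of their pattern program has dropped by at least the number of bins just filled. Restore their original demands and repeat. After $O(\log\rho)$ rounds the weight is at most one. In total we use $r^*+O(\log^2\rho)$ bins.

Finally, insert the items set aside by first fit. If this opens a new bin, then all bins but one carry a demand of more than $(1-1/\rho)C$. The total demand is at most $r^*C$, so in this case there are at most $r^*/(1-1/\rho)+1\le r^*+3$ bins. □

## 6 Pathbin Inequalities with Few Bins

For small $r'$, the difference between $r^*$ and $r'$ can be a large part of the right-hand side. We now remove it in pseudopolynomial time. The number of spots is still unbounded, so the frames cannot be enumerated.

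**Theorem 6.1.** *For every fixed integer $K\ge1$, the inequalities $\Lambda(x)\ge\min\{r',K\}$, for all frames, can be enforced in pseudopolynomial time.*

### 6.1 Enumeration of candidates

Suppose that a frame satisfies $\Lambda(x)<\min\{r',K\}$. Deleting a tooth from the frame lowers $r'$ by at most one, since the tooth can be restored in a bin of its own. If the tooth is not in $\mathcal L$, its deletion lowers $\Lambda(x)$ by at least one. So we may assume that all teeth lie in $\mathcal L$.

For a tooth $T$, the subtour constraints of $T\cap H$ and $T\setminus H$ give $x(T\cap H:T\setminus H)\ge y(T)$. Hence $s\le2\Lambda(x)<2K$. Also $x(\delta(H))<2K$. We can therefore list $n^{O(K)}$ possibilities for the handle and the teeth.

For the spots we use forests. Since $x(\gamma(S))=|S|-\frac12x(\delta(S))\le|S|-1$, the restriction of $x$ to $\gamma(V_0)$ lies in the forest polytope [Sch03]. In polynomial time we write it as a convex combination of at most $|E|+1$ forests [GLS88, Theorem 6.5.11]. In a random forest from this combination, a set $T$ induces on average $|T|-x(\gamma(T))=2-y(T)$ components.

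The sum of $1-y(T)$ over all spots is less than $K$. So for one of the forests $F$, fewer than $K$ additional edges suffice to make every spot induce a tree. Extend these trees to a maximal forest $F'$ of the enlarged graph. As $|F'|\ge|F|$, the forest $F'$ arises from $F$ by adding fewer than $K$ edges and deleting fewer than $K$ edges.

Altogether we can list $n^{O(K)}$ *candidates* $(H,T_1,\dots,T_s,F')$ with the following property. If one of the inequalities of Theorem 6.1 is violated, then some violated frame has the handle and teeth of a candidate, and each of its spots induces a connected subgraph of that candidate's forest.

### 6.2 Separation

Fix a candidate and put $U:=H\setminus(T_1\cup\dots\cup T_s)$. Build a rooted tree $\tau$ by attaching to a root of demand zero the components of $F'[U]$ and one leaf for each tooth. Replace each node with more than two children by a path, whose additional nodes have demand zero, so that every node has at most two children. If $T\subseteq U$ is connected in $F'$, its customers and their additional nodes form a subtree $\tau_T$. Disjoint sets give disjoint subtrees.

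A *colouring* consists of a number $p\in\{1,\dots,K-1\}$ and a colour from $\{0,\dots,p\}$ for every node. Colour 0 is allowed only for teeth. Each positive colour must have total demand at most $C$ and at most two teeth. We also admit one *void* colouring, for which $p:=K$.

The *state* of a node records $p$, the colour of the node, and, for each child, the demand and the number of teeth of each positive colour in the child's subtree. We admit only states whose totals, including the node itself, respect the above limits. In the void colouring every node has a special state $*$. There are $(C+1)^{O(K)}$ states.

The states of a parent and a child are *compatible* if both are $*$, or if they agree on $p$ and on the totals of the child's subtree. The colourings correspond exactly to the assignments of states that are compatible along all edges.

We use the standard description of distributions on a tree by local marginals (see [WJ08]), with one additional part for each possible spot. The system is as follows.

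- (a) Each node $i$ has a probability distribution $\pi_i$ on its states. Each edge $ij$ has a distribution $\pi_{ij}$ on compatible pairs, with marginals $\pi_i$ and $\pi_j$.
- (b) The expectation of $p$ at the root is at most $\frac12x(\delta(H))$. Each tooth $T$ has colour 0 with probability at most $1-y(T)$.
- (c) For each $T\in\mathcal L$ that is contained in $U$ and connected in $F'$, the nodes and edges of $\tau_T$ carry measures $0\le\pi^T_i\le\pi_i$ and $0\le\pi^T_{ij}\le\pi_{ij}$. The measure $\pi^T_{ij}$ has marginals $\pi^T_i$ and $\pi^T_j$, has total mass at least $y(T)$, and is supported on $(*,*)$ and on pairs of equal colour.

The routine accepts $x$ if this system is solvable for every candidate, and otherwise returns a Farkas inequality.

*Proof of Theorem 6.1.* We first check validity. A $k$-tour visits $H$ in $\frac12x(\delta(H))$ maximal paths. If there are at least $K$ of them, take the void colouring. Otherwise let $p$ be their number, and colour the customers of $U$ by their paths. Additional nodes copy the colour of their original, and the root gets colour 1.

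An intact tooth contains an edge by which one of these paths leaves $H$, and it gets the colour of that path. The other teeth get colour 0. Each path has two such edges, so each positive colour has at most two teeth. All customers of one positive colour lie in one tour, so their demand is at most $C$. Let $\pi$ be the point mass at this colouring. Put $\pi^T=\pi$ for intact $T$, and $\pi^T=0$ otherwise. This solves (a)–(c).

Conversely, suppose that the system is solvable for $x$. Take a frame with the given handle and teeth whose spots are connected in $F'$. We draw states from the root downwards. When the top node $i$ of $\tau_T$, for a spot $T\in\mathcal L$, has received the state $\sigma$, we *mark* $T$ with probability $\pi_i^T(\sigma)/\pi_i(\sigma)$. On the edges of $\tau_T$ we draw the child's state, conditionally on the parent's, from $\pi^T_{ij}$ if $T$ is marked and from $\pi_{ij}-\pi^T_{ij}$ if it is not. On all other edges we use $\pi_{ij}$.

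By induction from the root, the state of each node $i$ has distribution $\pi_i$. For $i\in\tau_T$, the same induction shows that $T$ is marked and $i$ has state $\sigma$ with probability $\pi^T_i(\sigma)$. The outcome is always a colouring, and $T$ is marked with probability at least $y(T)$.

Call a tooth *bad* if it has colour 0, and a spot bad if it has more than one colour. Nothing is bad in the void colouring. Marked spots and singletons are never bad, and all other spots outside $\mathcal L$ have $1-y(T)\ge1$. So every tooth or spot $T$ is bad with probability at most $1-y(T)$.

In a nonvoid colouring, the $p$ colours and one extra bin for each bad set give a feasible packing of the items. Thus in all cases $p$ plus the number of bad sets is at least $\min\{r',K\}$. Taking expectations gives $\Lambda(x)\ge\min\{r',K\}$. By Section 6.1, an accepted point therefore satisfies this inequality for all frames. □

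**Corollary 6.2.** *The following classes can be enforced in pseudopolynomial time:*

1. *for fixed $\varepsilon>0$, the inequalities $\Lambda(x)\ge(1-\varepsilon)r'$ for all frames;*
2. *for a fixed number $k$ of vehicles, all framed capacity inequalities.*

*Proof.* By Lemma 5.5 there is a number $K$, depending only on $\varepsilon$, such that $r'>K$ implies $r^*\ge(1-\varepsilon)r'$. The first statement follows by running the routines of Theorems 5.1 and 6.1.

For the second statement we may assume $d(V_0)\le kC$, since otherwise no $k$-tour exists. In an optimal packing without teeth, any two bins together carry more than $C$. Hence $r'<2k$, and Theorem 6.1 applies with $K=2k$. □

## 7 Lower Bounds for Branch and Cut

Running the routines of Sections 3 to 5 one after another and applying Lemma 2.2 gives the following.

**Corollary 7.1.** *For a feasible CVRP instance, one can compute in time polynomial in the input length and in $1/\varepsilon$ a lower bound that is at least the optimum over $P_0$ with all setbased multistars, all combs with large teeth, and all inequalities $\Lambda(x)\ge r^*-\varepsilon$ added.*

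This bound is not dominated by the set partitioning bound, even if only elementary routes are allowed.

**Example 7.2.** For $p\ge2$, take $2p-1$ clusters of $p$ customers with unit demands, and let $C=2p-1$ and $k=p$. Edges within a cluster have length 0, and all other edges have length 1. Consider the frame with $H=V_0$ and the clusters as spots. No pattern holds two spots, so $r^*=r'=2p-1$. Since $c^Tx=\Lambda(x)+2p-1$, the integer bound of Lemma 2.2 is at least $4p-2$ when $\varepsilon<1$.

Now consider the routes that serve one whole cluster and then all but one customer of another. Give them equal weights summing to $p$. By symmetry every customer is covered exactly once. This fractional set partitioning solution has length $3p$ and $\Lambda(x)=p+1$.

**Remark 7.3.** Some loss is unavoidable in polynomial time unless P = NP. For $H=V_0$ without teeth or spots, $\Lambda$ equals $k$ on $P_0$, and for $k\le n$ a $k$-tour exists exactly when $r'\le k$. By Lemma 2.2, enforcing $\Lambda(x)\ge\min\{r',3\}$ for $k=2$ decides PARTITION. So Theorem 6.1 cannot be made polynomial. Furthermore, a recent preprint [Ope26] shows that, for every constant $a$, it is NP-hard to distinguish bin packing instances that fit into $k$ bins from those that need more than $k+a$. Given this result, the loss against $r'$ in Theorem 5.1 cannot be replaced by a constant.

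For unbounded $r'$ our routines do not round $r^*$ up to an integer. They therefore complement the rounded capacity constraints and the ordinary combs, and do not replace them.
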